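# Gap Conditions Of Optimal Order For The Real Additive Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be a real or Hermitian $n\times n$ matrix with zero diagonal, each row and column of which has at most $\Delta$ nonzero entries, of total modulus at most $\rho$. We prove that any $n$ distinct real numbers whose gaps are at least $C\rho(2+\ln\Delta)/n$ form the spectrum of $A+D$ for some real diagonal $D$. Here $C$ is an absolute, though very large, constant. The classical conditions have no factor $1/n$. The new one is best possible, apart from $C$, whenever $\Delta+1$ divides $n$.

The solution is well conditioned, and it is the limit of an iteration that needs no initial guess.

## §1. INTRODUCTION

The additive inverse eigenvalue problem of Downing and Householder [2] asks for a diagonal matrix $D$ which gives $A+D$ a prescribed spectrum. A complex solution always exists (Friedland [3]), but a real one need not. Newton type methods, such as those of Friedland, Nocedal and Overton [10] and the QR based methods of Li [1], take three things for granted: a solution exists, the Jacobian is invertible there, and a nearby point is known. We shall secure all three under a gap condition of the best possible order.

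NOTATION: $|B|$ and $B^{\circ p}$ have entries $|b_{jl}|$ and $|b_{jl}|^p$, and inequalities between matrices are entrywise. We write $\operatorname{diag}B$ and $\operatorname{off}B$ for the diagonal and off-diagonal parts of $B$. For a set $N$ of index pairs, $B|_N$ is $B$ with the entries outside $N$ replaced by zero. For $0<p\le1$ put
$$[B]_p=\max\Big\{\max_j\sum_l|b_{jl}|^p,\ \max_l\sum_j|b_{jl}|^p\Big\}.$$
Since $(x+y)^p\le x^p+y^p$ for $x,y\ge0$, we have
$$[B+B']_p\le[B]_p+[B']_p,\qquad [BB']_p\le[B]_p[B']_p,\qquad [B]_1\le[B]_p^{1/p}.\tag{1.1}$$

The diagonal of $A$ can be absorbed into $D$, so the problem takes the following form.

**PROBLEM A.** *Given a real or Hermitian matrix $A$ of order $n\ge2$ with zero diagonal, and real numbers $\lambda_1<\dots<\lambda_n$, find $c\in\mathbb R^n$ such that $A+\operatorname{diag}(c)$ has the eigenvalues $\lambda_1,\dots,\lambda_n$.*

Set
$$\gamma_k=\min_i(\lambda_{i+k}-\lambda_i),\qquad \Gamma_p=\frac1n\sum_{k=1}^{n-1}\gamma_k^{-p}.$$
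Let $g(A)$ be the infimum of all $g>0$ such that Problem A is solvable whenever $\gamma_1\ge g$.

For real symmetric $A$, Hadeler [4] proved $g(A)\le2\sqrt3\,h(A)$, where $h(A)$ is the largest Euclidean length of a row. For real $A$, de Oliveira [5] proved $g(A)\le4\|A\|_\infty$. Refinements are due to Biegler-König [6], Sun [7], Zhang [8] and others; see the survey [9]. To our knowledge, for symmetric $A$ and an equally spaced spectrum, none of these conditions admits gaps much smaller than the largest entry of $A$. The elementary lower bound in the symmetric case, however, is only $\|A\|_2/(n-1)$. For sparse matrices it is the lower bound that has the correct order, as a consequence of our main result.

**THEOREM 1.1.** *There is an absolute constant $\eta_0>0$ such that Problem A has a solution $c$ whenever*
$$[A]_p\,\Gamma_p\le\eta_0\quad\text{for some }p\in(0,1].\tag{1.2}$$
*This solution can be chosen so that, for a permutation $\pi$ and a matrix $X$,*
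$$(A+\operatorname{diag}(c))X=X\operatorname{diag}(\lambda_{\pi(1)},\dots,\lambda_{\pi(n)}),\qquad[X-I]_1\le\tfrac1{100},$$
*and so that the Jacobian $J$ of the eigenvalues, in this order, with respect to $c$ satisfies $\|J-I\|_\infty\le\frac1{40}$.*

**COROLLARY 1.2.** *Let $A$ be as in Problem A, with at most $\Delta\ge1$ nonzero entries in each row and column.*

(i) *With an absolute constant $C$,*
$$g(A)\le C\,(2+\ln\Delta)\,\frac{[A]_1}{n}.$$

(ii) *If $\Delta+1$ divides $n$, some such nonzero real symmetric $A$ has $g(A)\ge\ln(\Delta+1)\,[A]_1/n$.*

(iii) *Every such Hermitian $A$ satisfies*
$$\frac{\|A\|_2}{n}\le g(A)\le C\sqrt\Delta\,(2+\ln\Delta)\,\frac{\|A\|_2}{n}.$$

Thus $g(A)$ is determined up to a constant factor for each discrete Schrödinger operator on each graph of bounded degree. Condition (1.2) also admits bounded spectra with gaps far below $1/n$ (Example 3).

The gain comes from deciding which eigenvalue belongs to which coordinate. We remove the off-diagonal entries by similarities, one scale of eigenvalue differences at a time, and correct the diagonal to keep the spectrum fixed. This is the idea behind the KAM method of Craig [11] and Pöschel [12]. They solved an inverse problem on the lattice $\mathbb Z^d$, with eigenvalues attached to the sites in advance and subject to a small divisor condition. For nearest-neighbour lattice matrices the order $1/n$ is already suggested by their work. A general matrix has no such geometry, and we construct the assignment during the elimination, in response to the fill-in. The use of powers $p<1$ is borrowed from localization theory, and (1.2) resembles the large disorder criterion of Aizenman and Molchanov [13].

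In §2 we quote a vector balancing theorem and derive from it the rule for the assignment. In §3 we formulate Problem A as a quadratic system, give the algorithm and prove its convergence. That section also treats a nonlinear version and the multiplicative problem. §4 contains a weaker criterion with a small constant, and the examples that prove sharpness.

## §2. VECTOR BALANCING AND ORDERING

We rely on the following theorem, formerly the Komlós conjecture. It is due to Guo, Fang and Lu [14], and Karingula and Lovett [15] gave an elementary proof.

**THEOREM 2.1** ([14], [15]). *There is an absolute constant $\kappa$ such that any $v_1,\dots,v_m\in\mathbb R^d$ with $\|v_l\|_2\le1$ admit signs $\sigma_l=\pm1$ with $\|\sum_l\sigma_lv_l\|_\infty\le\kappa$.*

One may take $\kappa=8$. For a larger absolute $\kappa$, the signs can be found in deterministic polynomial time in the real number model [16]. We fix a positive integer $\kappa$ of either kind and put
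$$L=(40\kappa)^2,\qquad T=12(1+L),\qquad K=3(1+L)4^T.$$
Let $S$ be the least positive integer with $n2^{-S}<L$, so that $S\le\log_2n$. Let $N_0=\{(j,l):j\ne l\}$ and $N_S=\emptyset$.

Suppose that symmetric nonnegative $n\times n$ matrices $B_0,\dots,B_{S-1}$ are presented one at a time. For $s\ge1$, a symmetric set $N_s\subset N_{s-1}$ must be named as soon as $B_s$ has been seen. Later matrices may depend on the sets already named. Write
$$\tau_s=\sum_{t=0}^s2^t[B_t]_1,\qquad b^{(s)}=(B_0+\dots+B_s)|_{N_s}.$$

**THEOREM 2.2.** *There is a rule for naming the sets such that, as long as $\tau_s\le1$,*
$$[b^{(s)}]_1\le K2^{-s}.\tag{2.1}$$
*If $\tau_{S-1}\le1$, the rule also produces a permutation $\pi$ with*
$$|\pi(j)-\pi(l)|\ge n2^{-s}/K\qquad\text{for }(j,l)\in N_0\setminus N_s,\quad1\le s\le S.\tag{2.2}$$

It is essential that the factor $K$ in (2.1) is lost only once, and not in every round.

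PROOF: Start with the labels $x_0(j)=0$. In round $s$, $1\le s<S$, we choose digits $\xi_j\in\{0,1\}$ and set
$$x_s(j)=2x_{s-1}(j)+\xi_j,\qquad N_s=\{(j,l):j\neq l,\ |x_s(j)-x_s(l)|\le1\}.$$
Then $N_s\subset N_{s-1}$. Call the sets $x_s^{-1}(i)$, $0\le i<2^s$, the *cells* of level $s$. We shall maintain, for every cell $\Omega$ of level $s$, every $j$, and $s\le k<S$,
$$\sum_{l\in\Omega}\min\{2^kb^{(s)}_{jl},1\}\le\tau_s2^{k-s}+L2^{3(k-s)/4},\qquad\big||\Omega|-n2^{-s}\big|\le L/4.\tag{2.3}$$
This holds for $s=0$.

*One round.* Suppose (2.3) holds at level $s-1$ and $\tau_s\le1$. Let any matching in $N_{s-1}$ be given. We claim that (2.3) can be achieved at level $s$ subject to the following *ties*: matched indices in the same cell receive different digits, and matched indices in neighbouring cells receive equal digits.

Put $w=(b^{(s-1)}+B_s)|_{N_{s-1}}$. For $k=s+r$ with $0\le r<S-s$, put $f_k(j,l)=\min\{2^kw_{jl},1\}$. Since $2^k[B_s]_1=2^r(\tau_s-\tau_{s-1})$, every cell $\Omega$ of level $s-1$ satisfies
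$$\sum_{l\in\Omega}f_k(j,l)\le\tau_s2^{r+1}+L2^{3(r+1)/4}\le(1+L)2^{r+1}.\tag{2.4}$$
A row of $w$ meets at most three cells, and $w$ is symmetric. Hence $\sum_jf_k(j,l)\le6(1+L)2^r$.

To each index $l$ attach a vector $v_l$. Its coordinates are indexed by the cells $\Omega$ of level $s-1$ and by the triples $(j,\Omega,k)$:
$$v_l(\Omega)=\mathbf 1_{l\in\Omega},\qquad v_l(j,\Omega,k)=2^{-3r/4}f_k(j,l)\,\mathbf 1_{l\in\Omega}.$$
As $f_k^2\le f_k$,
$$\|v_l\|_2^2\le1+6(1+L)\sum_{r\ge0}2^{-r/2}\le25L.$$
Replace the two vectors of each matched pair by $v_j-v_l$ or $v_j+v_l$, as its tie requires, and apply Theorem 2.1. We obtain signs $\sigma_l=2\xi_l-1$ which respect the ties and satisfy
$$\Big\|\sum_l\sigma_lv_l\Big\|_\infty\le10\kappa\sqrt L=L/4.$$

Each of the two parts $\Omega'$ of $\Omega$ therefore has size within $L/8$ of $|\Omega|/2$. By (2.4) it also satisfies
$$\sum_{l\in\Omega'}f_k(j,l)\le\tau_s2^r+\big(2^{-1/4}+\tfrac18\big)L2^{3r/4}\le\tau_s2^r+L2^{3r/4}.$$
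Since $b^{(s)}\le w$, the claim follows.

*Choice of the matchings.* A tied pair in one cell passes to neighbouring cells. A tied pair in neighbouring cells receives labels which differ by $2$. So a matching disappears from the sets $N_s$ if its surviving pairs are tied in two consecutive rounds.

Call a pair *heavy at level $t$* if $2^tb^{(t)}_{jl}\ge1$. By (2.3) with $s=k=t$, each index lies in at most $3(1+L)$ heavy pairs. Greedy edge colouring splits these pairs into $6(1+L)=T/2$ matchings. Whenever $t$ is a multiple of $T$, we use these matchings in rounds $t+1,\dots,t+T$, two rounds each, as far as rounds remain. Then a pair heavy at such a level $t$ belongs to no $N_s$ with $s\ge t+T$.

*Proof of (2.1).* Let $s\ge T$, and let $t$ be the largest multiple of $T$ not exceeding $s-T$. A pair in $N_s$ was not heavy at level $t$, so
$$b^{(s)}_{jl}\le2^{-t}+\sum_{u=t+1}^s[B_u]_1\le2^{1-t}.$$
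As $s-t<2T$, this gives $2^sb^{(s)}_{jl}\le4^T$. The same bound holds for $s<T$, because $b^{(s)}_{jl}\le\tau_s\le1$. Thus in all cases
$$2^sb^{(s)}_{jl}\le4^T\min\{2^sb^{(s)}_{jl},1\}.$$
Summing over the three cells that row $j$ can meet, and using (2.3) with $k=s$, we get (2.1).

*Proof of (2.2).* Let $\pi$ rank the indices by increasing $x_{S-1}$, in any order within a cell. If $s<S$ and $(j,l)\in N_0\setminus N_s$, a whole cell of level $s$ is ranked between $j$ and $l$. Its size is at least $n2^{-s}-L/4\ge n2^{-s}/2$. For $s=S$ we have $|\pi(j)-\pi(l)|\ge1>n2^{-S}/L$. ■

## §3. FORMULATION AND ALGORITHM

Put $\eta_0=2^{-13}K^{-3}$. Throughout this section $0<p\le1$, and $M\ne0$ is a symmetric nonnegative matrix with zero diagonal such that
$$\beta\,\Gamma_p\le2\eta_0,\qquad\beta=[M]_p.\tag{3.1}$$
The matrix $A$ may be any complex matrix with $|A|\le M$. If $A\ne0$ satisfies (1.2), the choice $m_{jl}=\max\{|a_{jl}|,|a_{lj}|\}$ is admissible.

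Since $\Gamma_p\ge\frac12(\lambda_n-\lambda_1)^{-p}$, condition (3.1) implies
$$\beta^{1/p}\le\lambda_n-\lambda_1.\tag{3.2}$$

**3.1. Formulation.** Suppose for the moment that sets $N_0\supset\dots\supset N_S=\emptyset$ and a permutation $\pi$ are given. Write $\mu_j=\lambda_{\pi(j)}$ and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$.

Our unknown is a list $Q=(Q_1,\dots,Q_S)$ of $n\times n$ matrices, where $Q_s$ represents the fill-in made by the $s$th similarity. Starting from $F_0=A$, define
$$Z_s=F_{s-1}+\operatorname{off}Q_s,\qquad F_s=Z_s|_{N_s}\qquad(1\le s\le S),$$
$$U_s=-\sum_{t>s}\operatorname{diag}Q_t,\qquad V_s=U_s+F_s\qquad(0\le s\le S),$$
$$(Y_s)_{jl}=\begin{cases}(Z_s)_{jl}/(\mu_l-\mu_j),&(j,l)\in N_0\setminus N_s,\\0,&\text{otherwise.}\end{cases}$$
All these matrices are affine functions of $Q$.

**FORMULATION.** *Solve the quadratic system $Q=\Phi(Q)$, where*
$$\Phi_s(Q)=V_{s-1}Y_s-Y_sV_s,\qquad s=1,\dots,S.\tag{3.3}$$

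To see its meaning, note that
$$Y_s\Lambda-\Lambda Y_s=Z_s-F_s=V_{s-1}-V_s+Q_s.$$
It follows that
$$(\Lambda+V_{s-1})(I+Y_s)-(I+Y_s)(\Lambda+V_s)=\Phi_s(Q)-Q_s.$$
Now $V_0=A+U_0$ and $V_S=0$. A solution of (3.3) therefore gives
$$(A+D)X=X\Lambda,\qquad D=\Lambda+U_0,\qquad X=(I+Y_1)\cdots(I+Y_S).\tag{3.4}$$

**3.2. Algorithm.** The fill-in depends on $\pi$, which is known only after the last round. We therefore present to Theorem 2.2 entrywise bounds for the fill-in, which depend only on the earlier rounds. Put
$$\beta_s=2K\beta\,2^{-s}\quad(0\le s\le S),\qquad\delta_s=\gamma_{\lceil n2^{-s}/K\rceil}\quad(1\le s\le S).$$

**ALGORITHM 3.1:** Compute $D$ under condition (3.1).

- a) Set $M_0=M$, and present $B_0=M^{\circ p}/(2\beta)$ to the rule of Theorem 2.2.
- b) For $s=1,\dots,S$, put $G_s=M_{s-1}+\beta_{s-1}^{1/p}I$. Let $W_s$ be the least nonnegative solution of
$$W=G_s+8W^2/\delta_s,$$
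and put $R_s=8W_s^2/\delta_s$. If $s<S$, present $B_s=R_s^{\circ p}/(2\beta)$ and receive $N_s$. Set $M_s=(M_{s-1}+R_s)|_{N_s}$.
- c) Take $\pi$ from Theorem 2.2.
- d) Starting from $Q^{(0)}=0$, iterate $Q^{(\nu+1)}=\Phi(Q^{(\nu)})$. The $\nu$th approximation is $D^{(\nu)}=\Lambda-\sum_s\operatorname{diag}Q_s^{(\nu)}$.

Explicitly, $W_s=\frac{\delta_s}{16}\big(I-(I-32G_s/\delta_s)^{1/2}\big)$. The main work in Steps a)–c) is thus at most $\log_2n$ matrix square roots and as many balancing problems of polynomial size. Each iteration in Step d) uses at most $2\log_2n$ matrix products.

**3.3. Convergence Analysis.** Put $\epsilon_s=\beta_{s-1}\delta_s^{-p}$.

**LEMMA 3.1.** *We have $\sum_{s=1}^S\epsilon_s\le1/(512K)$. Steps a)–c) are well defined, and for $1\le s\le S$,*
$$[W_s]_p\le4\beta_{s-1},\qquad[R_s]_p\le128\epsilon_s\beta_{s-1},\qquad[M_s]_p\le\beta_s,\tag{3.5}$$
$$|\mu_j-\mu_l|\ge\delta_s\qquad\text{for }(j,l)\in N_0\setminus N_s.\tag{3.6}$$

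PROOF: The function $t\mapsto\gamma_{\lceil t\rceil}^{-p}$ is nonincreasing on $(0,n-1]$ and has integral $n\Gamma_p$. With $t_s=n2^{-s}/K$, its integral over $(t_s/2,t_s]$ is at least $t_s\delta_s^{-p}/2$. These intervals are disjoint, so $\sum_s2^{-s}\delta_s^{-p}\le2K\Gamma_p$. Hence
$$\sum_s\epsilon_s\le8K^2\beta\,\Gamma_p\le\frac1{512K}.$$

We prove (3.5) by induction, starting from $[M_0]_p\le\beta_0$. Suppose $[M_{s-1}]_p\le\beta_{s-1}$, so that $[G_s]_p\le2\beta_{s-1}$. If $[W]_p\le4\beta_{s-1}$, then (1.1) gives
$$[8W^2/\delta_s]_p\le128\epsilon_s\beta_{s-1}\le\beta_{s-1}.$$
The iterates of $W\mapsto G_s+8W^2/\delta_s$ from $W=0$ are therefore symmetric, nondecreasing, and satisfy $[W]_p\le4\beta_{s-1}$. Their limit is $W_s$, and the first two bounds follow.

If $s<S$, these bounds give
$$\tau_s\le\frac12+\sum_{t=1}^s\frac{2^t\cdot128\,\epsilon_t\beta_{t-1}}{2\beta}=\frac12+256K\sum_{t=1}^s\epsilon_t\le1.$$
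So Theorem 2.2 applies in round $s$. From $M_s=(M+R_1+\dots+R_s)|_{N_s}$ we get $M_s^{\circ p}\le2\beta b^{(s)}$, and (2.1) yields $[M_s]_p\le\beta_s$. For $s=S$ we have $M_S=0$.

Finally, (3.6) follows from (2.2) and the definition of $\gamma_k$. ■

Let $\mathcal B$ be the set of complex lists $Q$ with $|Q_s|\le R_s$ for all $s$.

**LEMMA 3.2.** *If $|A|\le M$ and $Q\in\mathcal B$, then*
$$\Phi(Q)\in\tfrac14\mathcal B,\qquad\|U_0\|_2\le\lambda_n-\lambda_1,\qquad[(I+Y_1)\cdots(I+Y_S)-I]_1\le\tfrac1{100}.$$

PROOF: By Lemma 3.1,
$$[U_s]_p\le\sum_{t>s}[R_t]_p\le128\beta_s\sum_t\epsilon_t\le\frac{\beta_s}{4K}.$$
Thus $|U_s|\le\beta_s^{1/p}I$. Also $[U_0]_p\le\beta$, which with (3.2) proves the second assertion.

Induction on $s$ gives $|Z_s|\le M_{s-1}+R_s$ and $|F_s|\le M_s$. Since $W_s=M_{s-1}+R_s+\beta_{s-1}^{1/p}I$, we conclude, using (3.6), that
$$|V_{s-1}|\le W_s,\qquad|V_s|\le W_s,\qquad|Y_s|\le W_s/\delta_s.$$
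Hence $|\Phi_s(Q)|\le2W_s^2/\delta_s=R_s/4$.

Moreover $[Y_s]_p\le4\epsilon_s<1$, so $[Y_s]_1\le4\epsilon_s$ by (1.1). The product therefore differs from $I$ by at most $e^{1/128}-1<1/100$ in the norm $[\,\cdot\,]_1$. ■

**THEOREM 3.1.** *Suppose that (3.1) holds and $|A|\le M$. Then Algorithm 3.1 converges to a diagonal matrix $D$ satisfying (3.4) with $[X-I]_1\le1/100$, and*
$$\|D^{(\nu)}-D\|_2\le3^{-\nu}(\lambda_n-\lambda_1).$$
*If $A$ is real or Hermitian, then $D$ is real.*

PROOF: Give the complex linear span of $\mathcal B$ the norm whose unit ball is $\mathcal B$. Let $Q\in\frac14\mathcal B$ and $Q'\in\mathcal B$. By Lemma 3.2, the polynomial $z\mapsto\Phi(Q+zQ')$ has norm at most $1/4$ for $|z|\le3/4$. Cauchy's estimate bounds its derivative at $0$ by $1/3$.

So $\Phi$ maps the closed convex set $\frac14\mathcal B$ into itself with Lipschitz constant $1/3$. The iterates converge to a fixed point $Q^*$, and $Q^{(\nu)}-Q^*\in3^{-\nu}\mathcal B$. As $U_0$ is linear in $Q$, Lemma 3.2 gives the error bound, and it also gives the bound on $X$.

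If $A$ is real, all iterates are real. If $A$ is Hermitian, write $D=\operatorname{diag}(c)$ and let $x_i$ be the $i$th column of $X$. Taking imaginary parts in $x_i^H(A+D)x_i=\mu_i\|x_i\|_2^2$, we find
$$\sum_k|X_{ki}|^2\operatorname{Im}c_k=0,\qquad i=1,\dots,n.$$
This system is strictly diagonally dominant, so $\operatorname{Im}c=0$. ■

PROOF OF THEOREM 1.1: The case $A=0$ is trivial. Otherwise Theorem 3.1 applies, and only the Jacobian remains. The eigenvalues are simple, so $J_{ik}=(X^{-1})_{ik}X_{ki}$. Since $[X^{-1}-I]_1\le1/99$, we obtain
$$\|J-I\|_\infty\le\tfrac1{100}+\tfrac1{99}+\tfrac1{9900}<\tfrac1{40}.\qquad■$$

Up to their order, the rows of the matrix $J^*$ in [1, Theorem 3.1] are nonzero multiples of the rows of $J$. The invertibility assumed there therefore holds at our solution, and Step d) supplies starting points as close to it as desired.

PROOF OF COROLLARY 1.2(i): Let $\gamma_1\ge g$, so that $\gamma_k\ge kg$. Take $\theta=1/(2+\ln\Delta)$ and $p=1-\theta\ge1/2$. Hölder's inequality and comparison with an integral give
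$$[A]_p\le\Delta^\theta[A]_1^p\le e[A]_1^p,\qquad\Gamma_p\le(ng)^{-p}/\theta.$$
Thus (1.2) holds if $[A]_1/(ng)\le(\eta_0\theta/e)^{1/p}$. The right side is at least $(\eta_0/e)^2\theta^{1+2\theta}\ge(\eta_0/e)^2\theta/3$. We may take $C=3(e/\eta_0)^2$. ■

Steps a)–c) see $A$ only through $M$. This allows the off-diagonal part to depend on $c$, as in Problem G of [1].

**THEOREM 3.2.** *Let $M$ satisfy (3.1). Let $E(c)$ be a continuous real matrix-valued function with $|E(c)|\le M$ on the cube $[2\lambda_1-\lambda_n,\,2\lambda_n-\lambda_1]^n$. Then $\operatorname{diag}(c)+E(c)$ has the eigenvalues $\lambda_1,\dots,\lambda_n$ for some $c$ in this cube.*

PROOF: For real $Q\in\mathcal B$, let $c(Q)$ be the diagonal of $\Lambda+U_0$. It does not involve $A$, and it lies in the cube by Lemma 3.2. Form $\Phi(Q)$ with $A=E(c(Q))$. By the same lemma, this is a continuous map of the compact convex set of real points of $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. There (3.4) holds with $X$ invertible. ■

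## §4. EXAMPLES

The constant $C$ above is enormous. Before turning to the examples we record a weaker criterion which has a small constant and does not use Theorem 2.1. It improves Hadeler's bound from $n=1300$ on. The exchange argument is in the spirit of Lovász [18].

**THEOREM 4.1.** *Let $A$ be real symmetric with zero diagonal, and put $h=h(A)$ and $H=\sum_{k=1}^{n-1}1/k$. Problem A is solvable if $\gamma_1\ge16Hh/\sqrt n$.*

PROOF: For a permutation $\pi$ put $k_{jl}=1/|\pi(j)-\pi(l)|$ for $j\ne l$, $k_{jj}=0$, and $\varphi_j=\sum_la_{jl}^2k_{jl}$. Choose $\pi$ to minimize $\sum_{j<l}a_{jl}^2k_{jl}$. Exchanging $\pi(i)$ and $\pi(j)$ changes this sum by
$$\sum_l(a_{jl}^2k_{il}+a_{il}^2k_{jl})-\varphi_j-\varphi_i+2a_{ij}^2k_{ij}\ge0.$$
Use $\varphi_i\ge a_{ij}^2k_{ij}$ and sum over $i\ne j$. The row sums of $(k_{jl})$ are at most $2H$, so
$$(n-1)\varphi_j\le2(2Hh^2-\varphi_j)+\varphi_j,\qquad\text{that is,}\qquad\varphi_j\le4Hh^2/n.$$

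Write $g=\gamma_1$ and $\mu_j=\lambda_{\pi(j)}$, and let $c\in\mathbb R^n$ satisfy $\|c-\mu\|_\infty\le g/2$. Fix $i$. Let $A'$ and $D'$ be $A$ and $\operatorname{diag}(c)$ without row and column $i$, and let $a$ be column $i$ of $A$ without its $i$th entry. Put $P=\operatorname{diag}(|\mu_i-c_j|^{-1/2})_{j\ne i}$, so that $P_{jj}^2\le2k_{ij}/g$.

For distinct $i,j,l$ the triangle inequality gives $k_{ij}k_{il}\le(k_{ij}+k_{il})k_{jl}$. Hence the Frobenius norm satisfies
$$\|PA'P\|_F^2\le\frac8{g^2}\sum_jk_{ij}\varphi_j\le\frac{64H^2h^2}{ng^2}\le\frac14.$$
As $P(\mu_iI-D')P$ is diagonal with entries $\pm1$, the matrix $P(\mu_iI-D'-A')P$ has an inverse of norm at most $2$. Consequently $\psi_i(c)=a^T(\mu_iI-D'-A')^{-1}a$ is continuous, and
$$|\psi_i(c)|\le2\|Pa\|_2^2\le4\varphi_i/g\le g/16.$$
By Brouwer's theorem, $c=\mu-\psi(c)$ has a solution. There the Schur complement $\mu_i-c_i-\psi_i(c)$ vanishes for each $i$, so each $\mu_i$ is an eigenvalue of $A+\operatorname{diag}(c)$. ■

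**Example 1** (proof of Corollary 1.2(ii)). Let $q=\Delta+1$ and $n=mq$. Let $A$ be the adjacency matrix of $m$ disjoint complete graphs of order $q$, so that $[A]_1=\Delta$. Suppose that $A+D$, with $D$ real diagonal, has the eigenvalues $g,2g,\dots,ng$.

After reordering, each block has the form $\operatorname{diag}(d)+\mathbf 1\mathbf 1^T$ with $d_1\le\dots\le d_q$. Its eigenvalues $\omega_1<\dots<\omega_q$ satisfy $\omega_{j-1}\le d_j$ by interlacing, and $\omega_q\ge d_q+1$. The secular equation at $\omega_q$ gives
$$1=\sum_{j=1}^q\frac1{\omega_q-d_j}>\sum_{j=1}^{q-1}\frac1{ng-\omega_j}.$$
Add these inequalities over the blocks. The denominators on the right are $n-m$ distinct members of $\{g,2g,\dots,(n-1)g\}$, so
$$m>\frac1g\sum_{k=m}^{n-1}\frac1k\ge\frac{\ln q}{g}.$$
Hence $g(A)\ge q\ln q/n$.

**Example 2** (proof of Corollary 1.2(iii)). Let $A$ be Hermitian and let $c$ solve Problem A. The $c_j$ are the diagonal entries of $A+\operatorname{diag}(c)$, so they lie in $[\lambda_1,\lambda_n]$. Thus $A$ is a difference of two Hermitian matrices with spectra in this interval, and $\|A\|_2\le\lambda_n-\lambda_1$. Equally spaced spectra now give $g(A)\ge\|A\|_2/(n-1)$. The upper bound follows from (i) and $[A]_1\le\sqrt\Delta\,\|A\|_2$.

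**Example 3** (clustered spectra). Let $A$ be as in Corollary 1.2, with $|a_{jl}|\le1$. Suppose $\gamma_k\ge w(k/n)^\alpha$ for all $k$, where $\alpha\ge1$. One such spectrum is $\lambda_i=w(i/n)^\alpha$. For $p=1/(2\alpha)$ we have $[A]_p\le\Delta$ and $\Gamma_p\le2w^{-p}$. Problem A is therefore solvable for every $n$ once
$$w\ge(2\Delta/\eta_0)^{2\alpha}.$$
The spectrum may thus stay bounded while its smallest gap is of order $n^{-\alpha}$.

**Example 4** (the multiplicative problem). Let $A$ be real with unit diagonal, and let $A-I$ have at most $\Delta$ nonzero entries in each row and column. Let $\lambda_1>0$. We have
$$A\operatorname{diag}(c)=\operatorname{diag}(c)+(A-I)\operatorname{diag}(c),$$
and $|c_j|\le2\lambda_n$ on the cube of Theorem 3.2. Take $m_{jl}=2\lambda_n\max\{|a_{jl}|,|a_{lj}|\}$ for $j\ne l$. The computation in the proof of Corollary 1.2(i) shows that $AD$ has the prescribed spectrum for some real diagonal $D$ whenever
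$$\gamma_1\ge2C(2+\ln\Delta)\,\lambda_n\,[A-I]_1/n.$$

## §5. CONCLUDING REMARKS

(i) Repeated halving with summable errors is a familiar device in discrepancy theory [17]. Theorem 2.2 adds the simultaneous control of entries of all sizes, the ties which expel large entries, and the tolerance for matrices that arrive during the process. The ties account for the factor $4^T$. Our value of $C$ has no practical use, and the best value remains to be found.

(ii) Corollary 1.2(i) is optimal as a bound in terms of $n$, $\Delta$ and $[A]_1$, in the sense of part (ii). It is also of the right order for each Hermitian matrix with bounded $\Delta$. For an individual dense Hermitian matrix with entries of mixed signs, $[A]_1$ may greatly exceed $\|A\|_2$, and we have not determined the order of $g(A)$ in that case.
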